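\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{\normalfont\scshape Theorem}
\newtheorem{lemma}{\normalfont\scshape Lemma}
\newtheorem{algo}{\normalfont\scshape Algorithm}
\newtheorem{remark}{\normalfont\scshape Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\vf}{\mathrm{v}}

\begin{document}
\title{Under-reported multivariate autoregressive models:\\
identifiability and optimal rates of estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Endemic--epidemic models with different reporting probabilities can share all first and second moments, and it is commonly held that these probabilities cannot be learned from case counts alone. We show that they can, and determine how much data this takes. In multivariate periodic autoregressions with linear means and a strictly quadratic variance function, unit- and season-specific reporting probabilities are identifiable without further knowledge of the response distribution. For the negative binomial model with incidence of order $N$, observed for $T$ weeks, their minimax estimation error is of exact order $\min(1,N/\sqrt T)$. Higher incidence thus makes the problem harder. The rate holds for any number of units and any lag orders, and needs no moment beyond the first. The negative binomial model remains identifiable under unknown, invertible patterns of reporting delay and, for almost all parameter values in the finite-lag model, when only the total over all units is published.
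\end{abstract}

\section{Introduction}

The endemic--epidemic model (Held et al., 2005) is a standard tool for time series of infectious disease counts. Bracher and Held (2017) embedded it in a class of multivariate periodic autoregressions with linear means and quadratic variance functions, and computed the unconditional moments of this class. They named under-reporting as a problem to which the theory should be applied. The underlying question is whether reported counts reveal how many cases were missed.

Bracher and Held (2021) gave a negative answer at the level of second moments. An under-reported negative binomial model has the same mean and autocovariances as a continuum of models with higher reporting probabilities. They noted that these processes differ in distribution, but found no usable difference in simulations, and concluded that the reporting probability must come from external sources. For the first-order Poisson model, in contrast, consistent moment estimators exist (Slater and Bebeziqi, 2025), and the reporting probability is estimated in practice (Fingold and Slater, 2026). To our knowledge there is neither an identifiability theorem nor a rate of estimation for the general overdispersed model.

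This article provides both. The quadratic term of the variance function turns out to guarantee identifiability, and this leads to an estimator. We then prove that no estimator has a better rate. Under-reporting can be detected if the length of the series is large compared with the square of the incidence, and cannot be detected if it is small. Reporting delays and spatial aggregation are treated as well.

Section 2 introduces the model and reviews related work. The results are stated in Section 3 and applied to two published model specifications in Section 4. Section 5 discusses their limits. All proofs are in the Appendix.

\section{The under-reported multivariate periodic autoregressive model}

Let $\mathbf Y_t=(Y_{1t},\dots,Y_{Gt})$, $t\in\mathbb Z$, be the true counts in $G$ units. We refer to time steps as weeks. In the \textsc{mpar}$(G,Q,R)$ model of Bracher and Held (2017) the $Y_{gt}$ are independent given the past, with means
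\begin{equation}\label{mpar}
\boldsymbol\lambda_t=\boldsymbol\nu^*_t+\sum_{q=1}^Q\boldsymbol\phi^*_{qt}\mathbf Y_{t-q}+\sum_{r=1}^R\boldsymbol\kappa^*_{rt}\boldsymbol\lambda_{t-r}
\end{equation}
and variances $\vf_{gt}(\lambda_{gt})=a_{gt}\lambda_{gt}^2+b_{gt}\lambda_{gt}+c_{gt}$. All parameters have period $L$. The matrices are non-negative and $\boldsymbol\nu_t^*$ is positive. We assume that the recursion for the unconditional means is stable, meaning that the product of its companion matrices over one period has spectral radius below one. The process is taken to be periodically stationary with finite means.

A pair $i=(g,t)$ is called a \emph{node}. We write $t(i)$ for its week and $|i-j|=|t(i)-t(j)|$. Eliminating the lagged means from \eqref{mpar} gives
\begin{equation}\label{mean}
\lambda_i=\nu_i+\sum_{j:\,t(j)<t(i)}\phi_{ij}Y_j,
\end{equation}
where $\nu_i>0$ and the $\phi_{ij}\ge0$ decay geometrically in $|i-j|$. If $\phi_{ij}>0$, then $j$ is a \emph{parent} of $i$ and $i$ is a \emph{child} of $j$. Throughout, every node is assumed to have a parent and a child. This holds if each unit depends on its own preceding count.

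Each case at node $i$ is reported independently with an unknown probability $\pi_i\in(0,1]$, again of period $L$. Only the counts
\[
X_i\mid Y\sim\operatorname{Bin}(Y_i,\pi_i)
\]
are observed. More general reporting schemes follow in Section 3.4.

The response distribution used most often is the negative binomial, for which $\vf_i(\lambda)=\lambda^2/\psi_i+\lambda$ with $0<\psi_i<\infty$. Its stationary version has the following branching construction. Draw independent gamma variables $\Gamma_i$ with mean one and shape $\psi_i$. Given these, node $i$ receives a Poisson number of endemic cases with mean $\nu_i\Gamma_i$. Every case at $j$ causes a Poisson number of cases at $i$ with mean $\phi_{ij}\Gamma_i$. Different chains of transmission share the $\Gamma_i$, so they are not independent as they are in Poisson and Hawkes models.

Several neighbouring results are known. Bracher (2019) showed that an under-reported Poisson \textsc{inar}(1) process is exactly a fully reported process with geometric lags. Wilting and Priesemann (2018) estimate the autoregressive coefficient of a subsampled process without knowing the sampling fraction. Jin and Huang (2025) recover latent components of Hawkes processes from rank conditions on covariances. Theorem \ref{ident} below is a count analogue of the result of Reiers\o l (1950) that non-normality identifies errors-in-variables regressions.

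\section{Identifiability and estimation}

\subsection{Definitions and notation}

On the scale of the reports, the parameters of the mean structure are
\[
\tilde\nu_i=\pi_i\nu_i,\qquad \tilde\phi_{ij}=\pi_i\phi_{ij}/\pi_j .
\]
The arrays $\phi$ and $\tilde\phi$ are conjugate, and they coincide if all $\pi_i$ are equal. Let $u$ be a summable non-negative sequence on the nodes before week $t(i)$, and put $u\cdot X=\sum_ju_jX_j$. We show in Appendix A.1 that
\begin{equation}\label{ee}
E\Big(\Big[X_i-\tilde\nu_i-\sum_j\tilde\phi_{ij}\{\pi_j+(1-\pi_j)e^{u_j}\}X_j\Big]e^{-u\cdot X}\Big)=0 .
\end{equation}
This identity involves only observed counts and uses only the linearity of the mean. It is of the same kind as the formulas of Robbins (1956) and the corrected scores of Nakamura (1990). The difficulty is to show that it has no other solution.

\subsection{Identifiability for strictly quadratic variance functions}

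\begin{theorem}\label{ident}
Let $Y$ follow an \textsc{mpar} model for counts whose response distributions have unbounded support and satisfy $a_i>0$ for all $i$. Then the equations \eqref{ee} determine $\pi$, $\nu$ and $\phi$.

More precisely, let $Y'$ be any count process with bounded means whose conditional means have the form \eqref{mean} with absolutely summable coefficients. Let it be reported with periodic probabilities $\pi'_i\in(0,1]$. If the two reported processes have the same law, then $\pi'=\pi$, $\nu'=\nu$, $\phi'=\phi$, and $Y'$ has the same law as $Y$.
\end{theorem}

Neither the response distribution nor the lag orders need to be known, and the unconditional variances may be infinite. The choice $Y'=X$ shows that an under-reported process of this kind never has linear conditional means at all nodes.

\begin{remark}\normalfont
The condition $a_i>0$ cannot be omitted. Take a bivariate Poisson model with $\lambda_{gt}=w_g\{\nu+\phi(Y_{1,t-1}+Y_{2,t-1})\}$ and $w_1+w_2=1$. The reports are a multinomial sample from the weekly total, so $\pi_g$ and $w_g$ enter their law only through $\pi_gw_g$. Children are needed too. At a negative binomial node without a child, only $\pi_i\lambda_i$ matters.
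\end{remark}

\subsection{The optimal rate in the negative binomial model}

From here on the response is negative binomial. Fix $G,Q,R,L$ and a compact set $\Theta$ of parameters $\theta=(\nu^*,\phi^*,\kappa^*,\psi,\pi)$ satisfying the assumptions of Section 2. To vary the level of incidence we replace $\nu_i$ in \eqref{mean} by $N\nu_i$, with a known scale $N\ge1$. All mean counts are then of order $N$. The reports from weeks $1,\dots,T$ are observed, and their law is denoted by $P_\theta$.

Set $\eps=1/N$, $\bar X=\eps X$ and
\[
e_\eps(u)=(e^{\eps u}-1)/\eps,\qquad e_0(u)=u,\qquad \gamma_{ij}=\eps(1-\pi_j)\tilde\phi_{ij}.
\]
By \eqref{ee}, at the true parameter the function
\begin{equation}\label{g}
g_{i,u}(x;\theta)=\Big[x_i-\tilde\nu_i-\sum_j\{\tilde\phi_{ij}+\gamma_{ij}e_\eps(u_j)\}x_j\Big]e^{-u\cdot x}
\end{equation}
has mean zero at $x=\bar X$.

\begin{algo}\label{algo}\normalfont
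Estimation of $\theta$, given $\rho\in(0,1)$ and an integer $K$.
\begin{enumerate}
\item For each node $i$ in weeks $1,\dots,L$, fix an enumeration $w^1,w^2,\dots$ of the finitely supported sequences with rational entries in $[0,1]$ on the nodes before week $t(i)$. Put $u^k_j=\rho^{|i-j|}+w^k_j$.
\item For $k\le K$, average $g_{i,u^k}(\bar X;\theta)$ over the $\lfloor T/L\rfloor$ observed shifts by whole periods. Counts before week 1 are set to zero.
\item Return a $\hat\theta\in\Theta$ that minimizes the largest absolute value of these averages.
\end{enumerate}
\end{algo}

\begin{theorem}\label{upper}
There are $\rho$, $K$ and $C$, depending only on $\Theta$, such that for all $\theta\in\Theta$, $N\ge1$, $T\ge L$ and all nodes $i$,
\[
E|\hat\pi_i-\pi_i|\le C\min\Big(1,\frac N{\sqrt T}\Big),\qquad
E\Big(|\hat{\tilde\nu}_i-\tilde\nu_i|+\sum_j|\hat{\tilde\phi}_{ij}-\tilde\phi_{ij}|\Big)\le\frac C{\sqrt T}.
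\]
\end{theorem}

Transmission on the scale of the reports is thus estimated at the usual rate at every level of incidence. The reporting probabilities cost an additional factor $N$, which no method can avoid.

\begin{theorem}\label{lower}
There are $C$ and $N_0$, depending only on $\Theta$, such that the following holds for $N\ge N_0$ and $T\ge1$. If $\theta,\theta'\in\Theta$ have the same $\tilde\nu$, $\tilde\phi$ and $\psi$, then the total variation distance satisfies
\begin{equation}\label{tv}
d_{\rm TV}(P_\theta,P_{\theta'})\le C\,\frac{\sqrt T\,\max_i|\pi_i-\pi_i'|+\log N}{N}.
\end{equation}
Suppose that $\Theta$ contains an arc $(e^h\nu^*,\phi^*,\kappa^*,\psi,e^{-h}\pi)$, $0\le h\le h_0$, with $h_0>0$. Then every estimator of any $\pi_i$ satisfies
\[
\sup_{\theta\in\Theta}E|\hat\pi_i-\pi_i|\ge C^{-1}\min\Big(1,\frac N{\sqrt T}\Big).
\]
\end{theorem}

The minimax rate is therefore $\min(1,N/\sqrt T)$. For $N\ge N_0$, uniformly consistent estimation is possible if and only if $T/N^2\to\infty$. If $T/N^2\to0$, no test distinguishes an under-reported model from the fully reported model with parameters $\tilde\nu,\tilde\phi,\psi$. Intuitively, reporting adds a variance of order $N$ to a process whose own conditional variance is of order $N^2$.

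\subsection{Extension to reporting delays and aggregation}

We return to $N=1$. Suppose that finitely many series are published, and call an entry of one of them a \emph{cell}. Independently of all others, a case at node $i$ is counted in cell $j$ with probability $\pi_{ij}$, and is missed with probability $1-\sum_j\pi_{ij}$. The $\pi_{ij}$ are periodic and unknown. To fix the origin of the delays, we assume that a case is never reported before its own week and has positive probability of being reported in that week.

We call the scheme \emph{invertible} if the map $(\Pi x)_i=\sum_j\pi_{ij}x_j$ from $\ell^1$ to $\ell^1$ is onto. By a Neumann series this holds if cells correspond to nodes and $\pi_{ii}>\sum_{j\ne i}\pi_{ij}$. By Wiener's lemma it also holds if each unit has its own series and a time-constant delay distribution whose generating function has no zero on the unit circle.

\begin{theorem}\label{delay}
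Consider two negative binomial \textsc{mpar} models with invertible reporting schemes. If their reports have the same law, then they have the same $\nu$, $\phi$, $\psi$ and $(\pi_{ij})$, up to a periodic relabelling of the units within each week.
\end{theorem}

The delays may be unbounded, and cases may be attributed to the wrong unit.

Now let only one series be published for all units together, so that cells are weeks. Assume $G\ge2$, $R=0$, $Q\le L$, and delays of at most $Q$ weeks. Let $S_t$ be the set of nodes in weeks $t-Q,\dots,t-1$. For $t(i)=t$ and $j\in S_t$ put
\[
A_i=\pi_{it}\nu_i/\psi_i,\qquad B_{ij}=\pi_{it}\phi_{ij}/\psi_i,\qquad \chi_i=\min_{j\in S_t}\phi_{ij}/\nu_i .
\]
The model is called \emph{generic} if
\begin{enumerate}
\item[(i)] no $\psi_i$ is an integer;
\item[(ii)] in each week the $G(GQ+1)$ numbers $A_i,B_{ij}$ are linearly independent over $\mathbb Q$;
\item[(iii)] the $GL$ values $\chi_i$ in one period are distinct.
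\end{enumerate}
These conditions exclude a Lebesgue null set of parameters.

\begin{theorem}\label{aggr}
In a generic model, the law of the single reported series determines $\nu$, $\phi$, $\psi$ and $(\pi_{it})$, up to a periodic relabelling of the units within each week. This holds among all such models with the same $G$, $Q$ and $L$, generic or not.
\end{theorem}

\section{Application to endemic--epidemic models}

\subsection{The univariate model with geometric lags}

Bracher and Held (2021) study the negative binomial model with $\lambda_t=\nu+\phi Y_{t-1}+\kappa\lambda_{t-1}$ and constant $\pi$. Its first two moments leave one of the five parameters free. Here \eqref{ee} reads
\[
E\Big(\Big[X_t-\frac{\pi\nu}{1-\kappa}-\phi\sum_{q\ge1}\kappa^{q-1}\{\pi+(1-\pi)e^{u_q}\}X_{t-q}\Big]e^{-\sum_qu_qX_{t-q}}\Big)=0 .
\]
By Theorem \ref{ident}, all five parameters are identifiable whenever $\phi>0$ and $\phi+\kappa<1$. By Theorem \ref{upper}, the reproductive number $\phi/(1-\kappa)$ can be estimated at rate $T^{-1/2}$ without knowing $\pi$, uniformly in the incidence. Theorem \ref{lower} accounts for the near-identical fits in their simulations. The length of series needed for a given precision in $\pi$ grows with the square of the incidence.

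\subsection{The bivariate model with distributed lags}

The norovirus model of Bracher and Held (2017) has $G=2$, $Q=5$, $R=0$ and $L=52$, with log-linear seasonal terms and geometric lag weights. Theorem \ref{ident} shows that it stays identifiable when a separate reporting probability is added for each of the two states and each calendar week.

Theorem \ref{aggr} applies within this parametrization too. The 22 numbers in (ii) are linearly independent analytic functions of the parameters: the two dispersion parameters separate the states, the intercepts separate the components, and the powers of the decay parameter separate the lags. Each rational relation therefore holds only on a null set. Given the other parameters, a tie in (iii) is a non-trivial linear constraint on the endemic coefficients. For almost all stable parameter values, the law of the combined reports from Bremen and Lower Saxony thus determines the model for both states, up to their labels.

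\section{Conclusion and outlook}

Reported counts determine the true incidence in the overdispersed endemic--epidemic model, but the information per week falls with the square of the incidence. External information on reporting remains necessary for large regions and common diseases. Long series of small counts are the more promising source of internal information.

Some limits should be stated. All results assume that cases are reported independently. The constants in Theorems \ref{upper} and \ref{lower}, including $K$, are not explicit, and we have not studied Algorithm \ref{algo} numerically. Theorems \ref{delay} and \ref{aggr} use the exact negative binomial form and provide no rates. Temporal aggregation, where several steps of the process fall into one reporting interval, is not covered.

\appendix
\section{Proofs}

Nodes are ordered by week, and by unit within a week. By conditional independence, $Y_i$ has mean $\lambda_i$ and variance $\vf_i(\lambda_i)$ given all $Y_j$ with $j<i$. The value of $C$ may change from line to line.

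\subsection{Proof of Theorem \ref{ident}}

The following lemma is stated for rescaled and continuous variables as well, since Theorem \ref{upper} needs these.

\begin{lemma}\label{key}
Let $\eps\ge0$, and let the variables $Z_i\ge0$ have bounded means. Suppose that, given its predecessors, $Z_i$ has mean $\lambda_i=\nu_i+\sum_{j<i}\phi_{ij}Z_j$ and variance $\vf_i(\lambda_i)$. Here $\nu_i>0$, the $\phi_{ij}\ge0$ are summable in $j$, $\lambda_i$ is unbounded, and $\vf_i$ is quadratic with positive leading coefficient. Fix a node $i$, a number $\alpha_*$ and summable sequences $(\alpha_j)_{j\le i}$, $(\beta_j)_{j\le i}$. If for some $\delta>0$
\begin{equation}\label{rel}
E\Big(\Big[\alpha_*+\sum_{j\le i}\{\alpha_j+\beta_je_\eps(u_j)\}Z_j\Big]e^{-u\cdot Z}\Big)=0
\end{equation}
for all summable $(u_j)_{j\le i}$ with $0\le u_j<\delta$, then all the coefficients vanish.
\end{lemma}

\noindent\emph{Proof.} Call an identity of the form \eqref{rel} a relation ending at $i$. Consider summable $u$ with $u_i=0$ such that, for some $\delta'>0$,
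\begin{equation}\label{adm}
\delta'(|\alpha_j|+|\beta_j|+\phi_{ij})\le u_j\le\delta/2\qquad(j<i).
\end{equation}
Put $U=e^{-u\cdot Z}$ and $H=\alpha_*+\alpha_i\lambda_i+\sum_{j<i}\{\alpha_j+\beta_je_\eps(u_j)\}Z_j$. Both $|H|$ and $\lambda_i$ are at most $C(1+u\cdot Z)$. Any polynomial in them is therefore bounded after multiplication by $U$, which justifies the one-sided differentiations below.

Conditioning on the predecessors of $i$ turns \eqref{rel} into $E(HU)=0$. Differentiating \eqref{rel} with respect to $u_i$ at zero and then conditioning gives
\[
E[\{\beta_i\lambda_i-\alpha_i\vf_i(\lambda_i)\}U]=E(H\lambda_iU).
\]
Differentiating $E(HU)=0$ in the direction $(\phi_{ij})_{j<i}$ gives
\[
E\{H(\lambda_i-\nu_i)U\}=\sum_{j<i}\beta_j\phi_{ij}e^{\eps u_j}E(Z_jU).
\]
With $1_j$ denoting the $j$th unit vector, the three equations combine to
\begin{equation}\label{second}
E[\{\beta_i\lambda_i-\alpha_i\vf_i(\lambda_i)\}e^{-u\cdot Z}]=\sum_{j<i}\beta_j\phi_{ij}E\{Z_je^{-u\cdot(Z-\eps1_j)}\}.
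\end{equation}

Fix one $u^0$ that satisfies \eqref{adm} and is bounded by $\delta/4$, and vary finitely many coordinates. The two sides of \eqref{second} are then Laplace transforms of two finite signed measures, each of which contains the positive weight $e^{-u^0\cdot z}$. These measures have the same finite-dimensional marginals and are therefore equal. Remove the weight and take the total variation on the set $\{z:\lambda_i(z)\ge x\}$. Subtracting $\eps1_j$ does not increase $\lambda_i$, and $\sum_j\phi_{ij}Z_j\le\lambda_i$. Hence
\[
E\{|\beta_i\lambda_i-\alpha_i\vf_i(\lambda_i)|;\ \lambda_i\ge x\}\le\sup_j|\beta_j|\;E(\lambda_i;\ \lambda_i\ge x)<\infty
\]
for all $x$. Since $\lambda_i$ is unbounded and $\vf_i$ grows quadratically, $\alpha_i=0$.

Setting $u_i=0$ now leaves a relation ending at the preceding node. By induction all $\alpha_j$ vanish, and $u=0$ gives $\alpha_*=0$. Thus \emph{every relation has constant term zero}.

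With $\alpha_i=0$ and $e^{\eps u_j}=1+\eps e_\eps(u_j)$, equation \eqref{second} becomes
\[
E\Big(\Big[\beta_i\nu_i+\sum_{j<i}\phi_{ij}\{\beta_i-\beta_j-\eps\beta_je_\eps(u_j)\}Z_j\Big]e^{-u\cdot Z}\Big)=0 .
\]
Dominated convergence, with $\delta'\to0$, extends this to all summable $u$ with $0\le u_j<\delta/4$. So it is again a relation, and its constant term $\beta_i\nu_i$ is zero. Hence $\beta_i=0$, and induction gives $\beta_j=0$ for all $j$. \hfill$\square$

\medskip
We now pass from true to reported counts. For $\eps>0$ let $Z=\eps Y$ and $\bar X=\eps X$, and put
\[
\eta_j=-\eps^{-1}\log(1-\pi_j+\pi_je^{-\eps u_j}),\qquad D_j=\pi_j+(1-\pi_j)e^{\eps u_j}.
\]
For $\eps=0$ put $\bar X_j=\pi_jZ_j$, $\eta_j=\pi_ju_j$ and $D_j=1$. The binomial generating function gives
\begin{equation}\label{thin}
E(e^{-u\cdot\bar X}\mid Z)=e^{-\eta\cdot Z},\qquad E(\bar X_je^{-u\cdot\bar X}\mid Z)=\frac{\pi_j}{D_j}Z_je^{-\eta\cdot Z}.
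\end{equation}
For $\eps=1$ this shows that $E(Y_je^{-u\cdot X})=(D_j/\pi_j)E(X_je^{-u\cdot X})$. Together with $E(X_ie^{-u\cdot X})=\pi_iE(\lambda_ie^{-u\cdot X})$ it proves \eqref{ee}.

A direct calculation gives
\[
\{\alpha_j+\beta_je_\eps(u_j)\}\frac{\pi_j}{D_j}=\pi_j\alpha_j+\{\beta_j-\eps(1-\pi_j)\alpha_j\}e_\eps(\eta_j).
\]
Moreover, every summable $\eta\ge0$ with sufficiently small entries arises from a summable $u\ge0$. By \eqref{thin} and Lemma \ref{key} we obtain:
\begin{equation}\label{obs}
\text{if \eqref{rel} holds with $\bar X$ in place of $Z$ for all summable $u\ge0$, all its coefficients vanish.}
\end{equation}

In Theorem \ref{ident}, each $\lambda_i$ is unbounded because $i$ has a parent. Both parameter sets satisfy \eqref{ee} for the same law of $X$. Subtract the two equations and apply \eqref{obs} with $\eps=1$. This gives $\tilde\nu'=\tilde\nu$, $\tilde\phi'=\tilde\phi$ and $(1-\pi'_j)\tilde\phi_{ij}=(1-\pi_j)\tilde\phi_{ij}$. Every $j$ has a child, so $\pi'=\pi$, and then $\nu'=\nu$ and $\phi'=\phi$. By \eqref{thin}, $Y$ and $Y'$ have the same Laplace transforms for small arguments, and hence the same law.

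\subsection{Proof of Theorem \ref{upper}}

Let $Y^{(t)}$ count the endemic cases after week $t$ and their descendants, and let $X^{(t)}$ be its reports. This process follows the model with all counts up to week $t$ set to zero. It is independent of all counts and reports up to week $t$. By stability and compactness we can choose $\rho<1$ such that, uniformly on $\Theta$,
\begin{equation}\label{decay}
\phi_{ij}\le C\rho^{2|i-j|},\qquad 0\le E(Y_i-Y_i^{(t)})\le CN\min\{1,\rho^{2(t(i)-t)}\}.
\end{equation}
We also choose $\rho$ so that the one-period product of the companion matrices of the $\kappa^*$-recursion has spectral radius at most $\rho^{2L}$. Fix a node $i$ and write $\xi(\theta)=(\tilde\nu_i,(\tilde\phi_{ij})_j,(\gamma_{ij})_j)\in\ell^1$.

\emph{Step 1: normalized differences lie in a compact set.} Let $j$ move backwards by whole periods. After a bounded number of terms, $\phi_{ij}$ satisfies the linear recursion given by the characteristic polynomial of the above matrix product. The sequences $\tilde\phi_{ij}$ and $\gamma_{ij}$ are constant multiples of it. Differences between two parameter values satisfy the recursion given by the product of the two polynomials. The companion matrices of these products form a compact family with spectral radii at most $\rho^{2L}$, so their $k$th powers are bounded by $C\rho^{kL}$. Consequently every non-zero difference $\xi(\theta)-\xi(\theta')$ is a multiple of an element of
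\[
\mathcal A=\{\zeta=(\alpha_*,\alpha,\beta):\ \|\zeta\|_1=1,\ |\alpha_j|+|\beta_j|\le C_1\rho^{|i-j|}\},
\]
where $C_1$ does not depend on $\eps$. This set is compact in $\ell^1$.

\emph{Step 2: a lower bound uniform in $N$.} Extend the model to $\eps=0$ by the stationary gamma autoregression $Z_l=\Gamma_l(\nu_l+\sum_j\phi_{lj}Z_j)$, with $\bar X_l=\pi_lZ_l$. The finite-dimensional laws of $\bar X$ are weakly continuous in $(\theta,\eps)\in\Theta\times[0,1]$. For a process started from zero in a fixed week this follows by induction over nodes, using the law of large numbers for Poisson and binomial variables at $\eps=0$. By \eqref{decay}, such processes approximate the stationary one uniformly in $L^1$ after rescaling.

Let $M(\theta,\eps,\zeta;u)$ be the left side of \eqref{rel} with $\bar X$ in place of $Z$, summed over the nodes before week $t(i)$. For $u=u^k$ and $\zeta\in\mathcal A$, its integrand is bounded and Lipschitz for the distance
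\[
d(x,x')=|x_i-x_i'|+\sum_{t(j)<t(i)}\rho^{|i-j|}|x_j-x_j'|.
\]
As $\bar X$ has bounded means, $M(\cdot\,;u^k)$ is continuous on $\Theta\times[0,1]\times\mathcal A$.

Suppose that at some point $M$ vanishes for every $u^k$. By continuity and analyticity in finitely many coordinates, it vanishes for all $u\ge0$ that equal $\rho^{|i-j|}$ outside a finite set. By dominated convergence it vanishes for all summable $u\ge0$. This contradicts \eqref{obs}, because the rescaled variance function is $\lambda^2/\psi_l+\eps\lambda$ and Lemma \ref{key} applies for every $\eps\in[0,1]$. By compactness there is a $K$ such that $\max_{k\le K}|M(\cdot\,;u^k)|$ is bounded away from zero. Since \eqref{g} is affine in $\xi$, Step 1 yields
\begin{equation}\label{sep}
\|\xi(\theta')-\xi(\theta)\|_1\le C\max_{k\le K}|E_\theta\,g_{i,u^k}(\bar X;\theta')|\qquad(\theta,\theta'\in\Theta,\ N\ge1).
\end{equation}
One value of $K$ serves for all $GL$ choices of $i$.

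\emph{Step 3: the sampling error.} Fix $u=u^k$ with $k\le K$. Let $F(x)$ be one of the functions $e^{-u\cdot x}$, $\rho^{|i-j|}x_je^{-u\cdot x}$ with $t(j)<t(i)$, or $x_ie^{-u\cdot x}$. The first two are bounded by one. For the third, note that $\eta_j\ge\pi_j\rho^{|i-j|}/2\ge\phi_{ij}/C$. With $\bar\lambda_i=\eps\lambda_i$, equation \eqref{thin} gives
\[
E\{F(\bar X)^4\}\le E(Z_i^4e^{-\eta\cdot Z})\le C\,E\{(1+\bar\lambda_i)^4e^{-\bar\lambda_i/C}\}\le C .
\]
The same bound holds for $\bar X^{(t)}$. In all three cases
\begin{equation}\label{lip}
|F(x)-F(x')|\le C(1+x_i)\,d(x,x').
\end{equation}

Put $V_m=F(\bar X)-F(\bar X^{(t(i)-m)})$. By \eqref{decay}, \eqref{lip} and the Cauchy--Schwarz inequality, $E|V_m|^{1/2}\le C\rho^{m/2}$. H\"older's inequality then gives
\[
EV_m^2\le(E|V_m|^{1/2})^{4/7}(EV_m^4)^{3/7}\le C\rho^{2m/7}.
\]
Now $F(\bar X^{(t(i)-m)})$ is independent of the reports up to week $t(i)-m$. So the covariance between $F(\bar X)$ and its shift by $m$ weeks, for $m$ a multiple of $L$, is at most $C\rho^{m/7}$ in absolute value. The average of $n=\lfloor T/L\rfloor$ shifts thus has variance at most $C/n$.

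By \eqref{decay}, the function \eqref{g} is a combination of the $F$ whose coefficients are bounded by one summable sequence for all parameters. Let $\Delta_1$ be the largest deviation of its average from its mean, over all $\theta'\in\Theta$, $i$ and $k\le K$, when the entire past is used. We have shown that $E\Delta_1\le C/\sqrt n$.

Let $\Delta_2$ be the largest change in these averages when the counts before week 1 are set to zero. The bound \eqref{lip} also holds for \eqref{g}, uniformly in the parameter. Subadditivity of the square root gives
\[
E\min(1,\Delta_2)\le E\Delta_2^{1/2}\le Cn^{-1/2}\sum_{l\ge0}\rho^{lL/2}\le C/\sqrt n .
\]

\emph{Step 4: conclusion.} The criterion in Algorithm \ref{algo} is at most $\Delta_1+\Delta_2$ at the true $\theta$, and hence at $\hat\theta$. By \eqref{sep}, $\|\xi(\hat\theta)-\xi(\theta)\|_1\le C(\Delta_1+\Delta_2)$. This norm is also bounded, so its expectation is at most $C/\sqrt T$. That is the second claim.

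By compactness, each node $j$ has a child $i$ with $\tilde\phi_{ij}\ge1/C$. The first claim follows from
\[
\eps\tilde\phi_{ij}(\hat\pi_j-\pi_j)=\eps(1-\hat\pi_j)(\hat{\tilde\phi}_{ij}-\tilde\phi_{ij})-(\hat\gamma_{ij}-\gamma_{ij}).
\]

\subsection{Proof of Theorem \ref{lower}}

Put $k_i=\log(\pi_i/\pi_i')$ and $\|k\|=\max_i|k_i|$, so that $\|k\|\le C\max_i|\pi_i-\pi'_i|$. Join the two models by the path
\[
\pi_ie^{-hk_i},\qquad \nu_ie^{hk_i},\qquad \phi_{ij}e^{h(k_i-k_j)},\qquad 0\le h\le1 .
\]
The bounds \eqref{decay} hold along this path, and $\lambda_i\ge N/C$. By \eqref{decay}, the reports of $Y$ and $Y^{(-m)}$ differ after week zero with probability at most $CN\rho^{2m}$. Choose $m\le C\log N$ so that this is at most $1/N$. We may then work with $Y^{(-m)}$, again denoted by $Y$, on the $G(T+m)$ nodes of weeks $-m+1,\dots,T$.

\emph{Step 1: the derivative along the path.} Let $p_i(y;\lambda)$ be the negative binomial probability function, and define at the current value of $h$
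\[
\sigma_i=\partial_\lambda\log p_i(Y_i;\lambda_i)=\frac{\psi_i(Y_i-\lambda_i)}{\lambda_i(\lambda_i+\psi_i)},\qquad
R_{ij}=\frac{p_i(Y_i;\lambda_i+\phi_{ij})}{p_i(Y_i;\lambda_i)},
\]
\[
r_j=\frac{(Y_j+1)\,p_j(Y_j+1;\lambda_j)}{p_j(Y_j;\lambda_j)}=\frac{(Y_j+\psi_j)\lambda_j}{\lambda_j+\psi_j}=Y_j-\lambda_j\sigma_j .
\]
Ratios like $r_j$ serve as discrete scores in Kontoyiannis et al.\ (2005). Let $f$ be a function of the reports with $|f|\le1$, and put $F(y)=E\{f(X)\mid Y=y\}$. Differentiating the binomial probabilities gives
\[
\partial_hF(y)=\sum_jk_jy_j\{F(y-1_j)-F(y)\}.
\]
A shift of the summation index gives $E\{Y_jF(Y-1_j)\}=E\{F(Y)\,r_j\prod_iR_{ij}\}$. Finally, $\partial_h\lambda_i=k_i\lambda_i-\sum_jk_j\phi_{ij}Y_j$. Therefore $\partial_hEf(X)=E\{F(Y)S\}$, where
\begin{align*}
S&=\sum_jk_j\Big(r_j\prod_iR_{ij}-Y_j\Big)+\sum_i\Big(k_i\lambda_i-\sum_jk_j\phi_{ij}Y_j\Big)\sigma_i\\
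&=\sum_jk_j\Big\{r_j\Big(\prod_iR_{ij}-1\Big)-Y_j\sum_i\phi_{ij}\sigma_i\Big\}.
\end{align*}
The second line uses $r_j-Y_j=-\lambda_j\sigma_j$. The $Y_j$ and $\lambda_i\sigma_i$ have first absolute moments bounded in $h$, so Fubini's theorem justifies the formula after integration over $h$.

\emph{Step 2: the size of $S$.} Put $M_{ij}=\prod_{l<i}R_{lj}$. Telescoping gives $S=\sum_i\sum_{j}k_jJ_{ij}$, where
\[
J_{ij}=r_jM_{ij}(R_{ij}-1-\phi_{ij}\sigma_i)+(r_j-Y_j)\phi_{ij}\sigma_i+r_j(M_{ij}-1)\phi_{ij}\sigma_i .
\]
This term vanishes unless $t(j)<t(i)$, and it has mean zero given the predecessors of $i$. So the sums $\sum_jk_jJ_{ij}$ are martingale differences in $i$.

Write $E_i$ for expectation given the predecessors of $i$, and put $x=\phi_{ij}^2/\{\lambda_i(\lambda_i+\psi_i)\}$. For large $N_0$ we have $x\le1/2$. Summing the negative binomial series gives
\[
E_i\sigma_i^2\le\psi_i/\lambda_i^2,\qquad E_iR_{ij}^2=(1-x)^{-\psi_i},
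\]
\[
E_i(R_{ij}-1-\phi_{ij}\sigma_i)^2=(1-x)^{-\psi_i}-1-\psi_ix\le C\phi_{ij}^4/\lambda_i^4 .
\]
In particular, given the counts up to week $t(j)$, the variable $M_{ij}$ has mean one and variance at most $\exp(C\sum_l\phi_{lj}^2/N^2)-1\le C/N^2$. We also have
\[
\phi_{ij}r_j\le\phi_{ij}(Y_j+\psi_j)\le C\lambda_i,\qquad Er_j=EY_j\le CN,\qquad E(r_j-Y_j)^2\le\psi_j.
\]

The first two terms of $J_{ij}$ therefore have second moments at most $C\phi_{ij}^2/N^2$. The second moment of the third is at most
\[
C\,E\{(\phi_{ij}r_j/\lambda_i)^2(M_{ij}-1)^2\}\le C\,E\{(\phi_{ij}r_j/N)(M_{ij}-1)^2\}\le C\phi_{ij}/N^2 .
\]
Since $\sum_j\phi_{ij}^{1/2}\le C$, each martingale difference has $L^2$ norm at most $C\|k\|/N$. Hence
\[
E|S|\le C\|k\|\sqrt{T+m}\,/N.
\]
Integrating over $h$ and adding the two truncation errors proves \eqref{tv}.

\emph{Step 3: two-point bound.} Compare the points $0$ and $h=\delta\min(1,N/\sqrt T)$ of the arc. They have the same $\tilde\nu,\tilde\phi,\psi$. For small $\delta$ and large $N_0$, \eqref{tv} gives $d_{\rm TV}\le1/2$. The claim follows from Le Cam's inequality
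\[
E_\theta|\hat\pi_i-\pi_i|+E_{\theta'}|\hat\pi_i-\pi'_i|\ge|\pi_i-\pi_i'|\,\{1-d_{\rm TV}(P_\theta,P_{\theta'})\}.
\]

\subsection{Proof of Theorem \ref{delay}}

For summable $u$ with all $|u_i|\le1/2$, put $\Phi(u)=E\prod_i(1+u_i)^{Y_i}\in(0,\infty]$. We first show that
\begin{equation}\label{cone}
\Phi(u)<\infty\quad\text{if and only if}\quad u_i\le0\text{ for all }i.
\end{equation}
Sufficiency is clear. Suppose that $u_i>0$, and let $j$ be a parent of $i$. Choose an integer $m$ so that $q=\phi_{ij}m/(\phi_{ij}m+\psi_i)$ satisfies $(1+u_i)q\ge1+u_i/2$.

Let $\mathcal F$ be the history before week $t(j)$, and fix $t_1\ge t(i)$. Let $\Omega_n$ be the event that $Y_j=m$, $Y_i=n$, and all other counts in weeks $t(j),\dots,t_1$ vanish. A zero count has probability $(1+\lambda/\psi)^{-\psi}$, which is only polynomially small in $\lambda$. Hence $P(\Omega_n\mid\mathcal F)\ge Wn^{-C}q^n$ for $n\ge1$, with an $\mathcal F$-measurable $W>0$.

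For nodes $l$ after week $t_1$, the branching construction gives
\[
E(Y_l\mid\mathcal F,\Omega_n)\le E(Y_l\mid\mathcal F)+C_0(m+n),
\]
where $C_0$ bounds the expected progeny of a case and does not depend on $t_1$. Put $s=\sum_{t(l)>t_1}|u_l|$, and choose $t_1$ so large that $2C_0s<\log(1+u_i/2)$. Jensen's inequality and $\log(1+u_l)\ge-2|u_l|$ give
\[
E\Big\{1_{\Omega_n}\prod_l(1+u_l)^{Y_l}\,\Big|\,\mathcal F\Big\}\ge W'n^{-C}(1+u_i/2)^ne^{-2C_0sn},
\]
with $W'>0$ almost surely and not depending on $n$. The sum over $n$ diverges, which proves \eqref{cone}.

Now let $x$ be a summable sequence on the cells with all $|x_j|\le1/2$. Conditioning on $Y$ gives $E\prod_j(1+x_j)^{X_j}=\Phi(\Pi x)$. The passage to infinite products is justified by domination by $\prod_j(1+|x_j|)^{X_j}$, whose conditional mean is almost surely finite. If two models have the same law of reports, then $\Phi(\Pi x)=\Phi'(\Pi'x)$. By \eqref{cone} and scaling,
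\[
\Pi x\le0\quad\Longleftrightarrow\quad\Pi'x\le0\qquad(x\in\ell^1).
\]

Applying this to $x$ and $-x$ shows that $\Pi$ and $\Pi'$ have the same kernel. Both are onto, so $\Pi'=\mathcal T\Pi$ for a linear bijection $\mathcal T$, which is bounded by the open mapping theorem. It maps the non-negative cone onto the non-negative cone. As in uniqueness proofs for non-negative matrix factorization (Donoho and Stodden, 2003), it must match up the extreme rays, and these are the coordinate rays.

After relabelling the nodes we thus have $\pi'_{ij}=p_i\pi_{ij}$ with $p_i>0$. The relabelling is periodic because $\mathcal T$ commutes with the shift by $L$. It preserves weeks because $t(i)$ is the first week in which a case at $i$ can be reported.

Put $\pi_i=\sum_j\pi_{ij}$, so that $\pi_i'=p_i\pi_i$. For $w$ supported on any given finite set and sufficiently small, surjectivity gives $\Phi\{(\pi_iw_i)_i\}=\Phi'\{(\pi'_iw_i)_i\}$. These are the generating functions of $Y$ and $Y'$ thinned with probabilities $\pi_i$ and $\pi'_i$, without delay. Theorem \ref{ident} now gives $p_i=1$, $\nu'=\nu$, $\phi'=\phi$ and equality of the laws of $Y$ and $Y'$. The last implies $\psi'=\psi$.

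\subsection{Proof of Theorem \ref{aggr}}

Primes refer to a second model with the same law of reports. Fix $t$ and write $S=S_t$. Let $\delta>0$ be the smallest same-week reporting probability in the two models. For $y\in\mathbb N_0^S$ and $t(i)=t$ put
\[
\ell_i(y)=A_i+\sum_{j\in S}B_{ij}y_j.
\]
Let $\Lambda_i$ be the range of $\ell_i$ and $\Lambda=\bigcup_i\Lambda_i$. This set has finitely many points in each bounded interval, and so has $\Lambda'$.

For $s\in[1/4,1/2]$ and $-\delta/4<z<0$, conditioning on the counts before week $t$ gives
\begin{equation}\label{series}
E\Big\{(1+z)^{X_t}\prod_{q=1}^Q(1-s)^{X_{t-q}}\Big\}=\sum_yW_y(z,s)\prod_{t(i)=t}\{1-\ell_i(y)z\}^{-\psi_i},
\end{equation}
where
\[
W_y(z,s)=w_y(s)\prod_{j\in S}\Big(1-s\sum_{q=1}^Q\pi_{j,t-q}+z\pi_{jt}\Big)^{y_j}.
\]
The factor $w_y(s)$ is the expectation, over the event $Y_S=y$, of the corresponding product for the nodes before $S$. It is free of $z$ because delays do not exceed $Q$. It is positive, at most $P(y)=P(Y_S=y)$, analytic in $s\in(0,1)$, and tends to $P(y)$ as $s\to0$.

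On the disc $|z|<\delta/4$ we have $0<|W_y|\le P(y)$. The series \eqref{series} is therefore holomorphic on this disc cut along $[0,\delta/4)$. Near a point $z_0>0$ of the cut, $|1-\ell z|$ is bounded away from zero uniformly in $\ell\in\Lambda\setminus\{1/z_0\}$. So the sum of all terms in which no $\ell_i(y)$ equals $1/z_0$ continues holomorphically from the upper half-plane across $z_0$. The same is true in the second model.

\emph{Step 1: the location of the singularities.} By (ii), each point of $\Lambda$ comes from exactly one pair $(i,y)$. Hence \eqref{series} is unbounded at $1/\ell$ for every $\ell\in\Lambda$ above $4/\delta$, and all these $\ell$ belong to $\Lambda'$. They span a rational vector space of dimension $G(GQ+1)$. The second model must therefore satisfy (ii) as well. By symmetry, $\Lambda$ and $\Lambda'$ agree above $4/\delta$.

The rational affine hulls of the $\Lambda_i$ are disjoint and have dimension $GQ$, and likewise for the $\Lambda_i'$. A cofinite subset of $\Lambda_i$ cannot be covered by finitely many proper affine subspaces of its hull. So each hull in the first model is a hull in the second. After relabelling the units of week $t$, the sets $\Lambda_i$ and $\Lambda_i'$ differ by a finite set.

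Since $GQ\ge2$, the numbers $x$ for which $(x+\Lambda_i)\setminus\Lambda_i$ is finite form exactly the semigroup $\sum_j\mathbb N_0B_{ij}$. This semigroup is thus the same in both models, and so are its minimal generators. It contains both $A_i-A_i'$ and $A_i'-A_i$. Consequently
\[
A_i'=A_i,\qquad B'_{i,\tau_i(j)}=B_{ij}
\]
for some permutation $\tau_i$ of $S$. Carry out the relabelling in every week, which is possible periodically, and define the $\tau_i$ with respect to the new labels. As $\chi_i=\min_jB_{ij}/A_i$, we now have $\chi'_i=\chi_i$ at all nodes.

\emph{Step 2: the singular terms.} Fix $i$, and define $y'$ by $y'_{\tau_i(j)}=y_j$. For all but finitely many $y$, every $\ell_l(y)$ and $\ell'_l(y')$ exceeds $4/\delta$. At $z_0=1/\ell_i(y)$, the difference between term $y$ of the first series and term $y'$ of the second continues holomorphically. Their orders of growth give $\psi_i'=\psi_i$. The difference is then $(1-z/z_0)^{-\psi_i}$ times a holomorphic function, so by (i) it vanishes identically.

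The two terms thus have the same singular points. By disjointness of the hulls, $\ell_l(y)=\ell_l'(y')$ for every node $l$ of week $t$. It follows that all $\tau_l$ equal one permutation $\tau$, and that $W_y=W'_{y'}$. Continuing in $s$ and letting $s\to0$ gives
\[
P(y)\prod_{j\in S}(1+z\pi_{jt})^{y_j}=P'(y')\prod_{j\in S}(1+z\pi'_{\tau(j),t})^{y_j}.
\]
Hence $P(y)=P'(y')$ for all but finitely many $y$. Taking for $y$ a large multiple of $1_j$ gives $\pi_{jt}=\pi'_{\tau(j),t}$.

\emph{Step 3: the marginal distributions.} By Step 2, the generating functions of $Y_j$ and $Y'_{\tau(j)}$ differ by a polynomial for each $j\in S$. The function $E(1+z)^{Y_j}=E(1-\lambda_jz/\psi_j)^{-\psi_j}$ continues to the plane cut along $[0,\infty)$. By the argument used for \eqref{series}, the positive points at which it is unbounded are exactly the possible values of $\psi_j/\lambda_j$. So $\lambda_j/\psi_j$ and $\lambda'_{\tau(j)}/\psi'_{\tau(j)}$ have the same range.

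The ratio of the two smallest points of this range is $1+\chi_j$. Therefore $\chi_j=\chi'_{\tau(j)}=\chi_{\tau(j)}$. Since $Q\le L$, condition (iii) forces $\tau(j)=j$. The smallest point gives $\nu_j/\psi_j=\nu'_j/\psi'_j$.

As $t$ was arbitrary, we have $\psi'=\psi$ and $\nu'=\nu$. The equalities $A'_i=A_i$ then identify the same-week reporting probabilities, and $B'_{ij}=B_{ij}$ identifies $\phi$. The probabilities of delayed reports were identified in Step 2.

\section*{References}
{\footnotesize
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bracher, J. (2019). Comment on ``Under-reported data analysis with INAR-hidden Markov chains''. \emph{Statistics in Medicine}, 38:893--898.
\item Bracher, J. and Held, L. (2017). Periodically stationary multivariate autoregressive models. arXiv:1707.04635.
\item Bracher, J. and Held, L. (2021). A marginal moment matching approach for fitting endemic-epidemic models to underreported disease surveillance counts. \emph{Biometrics}, 77:1202--1214.
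\item Donoho, D. and Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? \emph{Advances in Neural Information Processing Systems}, 16.
\item Fingold, J. and Slater, J. J. (2026). Sequential importance sampling for thinned count autoregressions via latent Gaussian transformations. arXiv:2608.14898.
\item Held, L., H\"ohle, M., and Hofmann, M. (2005). A statistical framework for the analysis of multivariate infectious disease surveillance counts. \emph{Statistical Modelling}, 5:187--199.
\item Jin, S. and Huang, B. (2025). Causal structure learning in Hawkes processes with complex latent confounder networks. arXiv:2508.11727.
\item Kontoyiannis, I., Harremo\"es, P., and Johnson, O. (2005). Entropy and the law of small numbers. \emph{IEEE Transactions on Information Theory}, 51:466--472.
\item Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. \emph{Biometrika}, 77:127--137.
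\item Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica}, 18:375--389.
\item Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 1:157--163.
\item Slater, J. J. and Bebeziqi, S. (2025). Modelling under-reported data: pitfalls of na\"ive approaches and a new statistical framework for epidemic curve reconstruction. arXiv:2509.10668.
\item Wilting, J. and Priesemann, V. (2018). Inferring collective dynamical states from widely unobserved systems. \emph{Nature Communications}, 9:2325.
\end{list}}
\end{document}
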